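\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}

\title{Besov IPM in Closed Form for Probability Measures\\ on Planar and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Besov integral probability metric (IPM) between probability measures on a graph with arbitrary edge lengths. On a Euclidean cube, wavelets give this distance a closed form up to constants. The problem for graphs was left open by Le, Nguyen, Hino and Fukumizu. We prove that on every graph without a $K_h$ minor, the Besov IPM of smoothness $0<s<1$ and any orders $p,q$ is within a factor $O((\log h)^s/(1-s))$ of a weighted norm of linear features. For planar graphs, the factor thus depends on $s$ alone. No doubling condition or Poincar\'e inequality is assumed. The features are constructed once per graph in polynomially many steps, and they give positive definite kernels when $q\le p\le2$. The dependence on $h$ is optimal for $p=1$. Moreover, for every $q\le p<2$ and $s>1-1/p$, the Besov IPM on a minor-closed class of graphs is uniformly equivalent to a negative definite distance \emph{if and only if} the class excludes some minor.
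\end{abstract}

\section{Introduction}\label{sec:intro}

Many data objects are distributions over a network: trips over a road map, words over a lexical graph, or topological features over a graph of landmarks \citep{le2019,le2022}. Comparing them calls for a distance that reflects the geometry of the network and is cheap enough to evaluate on millions of pairs. For kernel methods, the distance should also be negative definite.

An integral probability metric (IPM) is the largest gap between two expectations over a class of critic functions \citep{muller1997}. Besov balls form a standard scale of critic classes, in which smoothness and integrability are tuned separately. On a cube, the resulting Besov IPM is equivalent to a weighted norm of wavelet coefficients, and its statistical theory rests on that formula \citep{uppal2019}.

\citet{le2025} gave a closed-form regularization of the Sobolev IPM on a graph. It is a sum over a shortest-path tree, and its equivalence constants depend on the total length of the graph. They proposed the Besov IPM as the harder next case. The obstacle is that a general graph comes with no wavelets. The usual multiscale constructions on metric spaces need a doubling measure, and doubling constants are unbounded even among trees. In this work, we solve the problem for smoothness $0<s<1$, taking all cycles of the graph into account. The accuracy of our closed form is controlled by the largest clique minor, and does not otherwise depend on the size of the graph or on its edge lengths.

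\paragraph{Contribution.} The paper makes three contributions.
\begin{itemize}
\item We construct a closed form that approximates the Besov IPM within a factor $O((\log h)^s/(1-s))$ on every graph without a $K_h$ minor (Theorem~\ref{thm:main}). One set of features serves all $s$ and $q$. The factor is $O(1/(1-s))$ for planar graphs, and the result extends to every bounded planar domain, however irregular its boundary.
\item We show that the features can be constructed in polynomially many steps, and that the closed form is a metric, which is negative definite for $q\le p\le2$.
\item We prove lower bounds against all negative definite approximations, linear or not. They match the growth $(\log h)^s$ at $p=1$, and they show for every $p<2$ that a constant factor is impossible unless a minor is excluded (Theorem~\ref{thm:lower} and Corollary~\ref{cor:dichotomy}).
\end{itemize}

\paragraph{Organization.} Notation is fixed in \S\ref{sec:prelim}. The closed form is constructed in \S\ref{sec:reg}, and \S\ref{sec:prop} treats its accuracy, its kernels and the lower bounds. Earlier work is discussed in \S\ref{sec:related} and open questions in \S\ref{sec:conclusion}. The Appendices contain all proofs and the results that we quote.

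\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph.} Let $\G=(V,E)$ be a finite connected simple graph with at least one edge and with edge lengths $w_e>0$. As in \citet{le2022}, each edge is a segment of length $w_e$, and $\lambda$ is the length measure. We need no root node and no uniqueness of shortest paths. The graph is \emph{$K_h$-minor-free}, for $h\ge3$, if the complete graph $K_h$ cannot be obtained from it by deletions and edge contractions. One can take $h=3$ for trees, $h=5$ for planar graphs, and $h=|V|+1$ in general. Let $N$ be the least positive integer with $2^{1-N}\le\min_e w_e$.

\paragraph{Measures and functions on graph.} Signed measures on the nodes are identified with vectors in $\R^V$, and $\calP(V)$ is the set of probability measures among them. Orient the edges arbitrarily. For $g\in\R^V$ and an edge $e$ from $u$ to $v$, put $\nabla g(e)=g(v)-g(u)$. A flow $F\in\R^E$ \emph{moves $\xi$ to $\xi'$} if $\langle\nabla g,F\rangle=\langle g,\xi'-\xi\rangle$ for all $g\in\R^V$.

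Throughout, $1\le p<\infty$ and $1\le q\le\infty$. Their conjugate exponents are $r:=p'\in(1,\infty]$ and $q'$. Sums are read as suprema when an exponent is infinite. The space $W^{1,r}(\G)$ consists of the continuous functions on $\G$ that are absolutely continuous on each edge and have $f'\in L^r(\G,\lambda)$. Unless stated otherwise, $C$ denotes a universal constant whose value may change.

\section{Regularized Besov IPM}\label{sec:reg}

We first write the Besov IPM as a sum of Sobolev IPMs over dyadic scales. We then replace each term, which is a convex program, by a norm of linear features.

\subsection{Besov IPM}

For an integer $k\ge0$, the Sobolev norm at scale $2^{-k}$ and its dual norm are
\[
\|f\|_k:=\big(\|f\|_{L^r}^r+2^{-kr}\|f'\|_{L^r}^r\big)^{1/r},
\qquad
\calS_k(\xi):=\sup_{\|f\|_k\le1}\int_\G f\,\dd\xi .
\]
Thus $\calS_0(\mu-\nu)$ is the $p$-order Sobolev IPM of \citet{le2025}, except that critics need not vanish at a root.

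Following \citet[Chapter~7]{adams2003}, the Besov space $B^s_{r,q'}$ is the real interpolation space $(L^r,W^{1,r})_{s,q'}$ given by the $J$-method. On an interval, this is the classical Besov space. The discrete form of the method leads to the following critics.

\begin{definition}[Besov IPM]\label{def:besov}
For $0<s<1$ and probability measures $\mu,\nu$, let $\calB^s_{p,q}(\mu,\nu)$ be the supremum of $|\int f\,\dd\mu-\int f\,\dd\nu|$ over all finite sums $f=\sum_{k\ge0}f_k$ with $f_k\in W^{1,r}(\G)$ and
$\big\|(2^{ks}\|f_k\|_k)_{k\ge0}\big\|_{\ell^{q'}}\le1$.
\end{definition}

\paragraph{Weight function.} At scale $2^{-k}$, we give the nodes and edges the weights
\[
\omega_k(v):=a_k(v)^{1/r},\qquad \omega_k(e):=2^{-k}w_e^{-1/p},
\qquad\text{where } a_k(v):=\sum_{e\ni v}\min(w_e,2^{-k}).
\]
Note that $\omega_{k+1}\le\omega_k\le2\omega_{k+1}$. For $g,\xi\in\R^V$, define
\[
|g|_k:=\|(\omega_k g,\ \omega_k\nabla g)\|_{\ell^r(V\cup E)},
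\qquad |\xi|_k^*:=\sup_{|g|_k\le1}\langle g,\xi\rangle .
\]

\begin{proposition}[Sum over scales]\label{prop:scales}
We have
\begin{equation}\label{eq:scales}
\calB^s_{p,q}(\mu,\nu)=\big\|\big(2^{-ks}\calS_k(\mu-\nu)\big)_{k\ge0}\big\|_{\ell^q}.
\end{equation}
Moreover, $\frac12|\xi|_k^*\le\calS_k(\xi)\le3|\xi|_k^*$ for all $\xi\in\R^V$ and $k\ge0$.
\end{proposition}

See Appendix~\S\ref{app:scales} for the proof.

\subsection{Regularized Besov IPM}

The features that we use are smoothed versions of a measure, together with flows that connect consecutive versions.

\begin{definition}[Multiscale routing]\label{def:routing}
A \emph{multiscale routing} consists of linear maps $Q_k:\R^V\to\R^V$ and $F_k:\R^V\to\R^E$, for $k\ge0$, such that
\begin{enumerate}
\item[(i)] $Q_k$ maps $\calP(V)$ into itself;
\item[(ii)] $F_k\xi$ moves $Q_k\xi$ to $Q_{k+1}\xi$ for every $\xi$;
\item[(iii)] $Q_k$ is the identity and $F_k=0$ for $k\ge N$.
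\end{enumerate}
Its features at scale $k$ are $\Phi_k\xi:=(Q_k\xi/\omega_k,\ F_k\xi/\omega_k)\in\R^{V\cup E}$.
\end{definition}

\begin{definition}[Regularized Besov IPM on graph]\label{def:reg}
Given a multiscale routing, let $\hat\calS_k(\xi):=\|\Phi_k\xi\|_p$, that is,
\[
\hat\calS_k(\xi)^p=\sum_{v\in V}a_k(v)^{1-p}\,|Q_k\xi(v)|^p+2^{kp}\sum_{e\in E}w_e\,|F_k\xi(e)|^p .
\]
The regularized Besov IPM between $\mu,\nu\in\calP(V)$ is
\begin{equation}\label{eq:closed}
\hat\calB^s_{p,q}(\mu,\nu):=\Big(\sum_{k\ge0}2^{-ksq}\,\hat\calS_k(\mu-\nu)^q\Big)^{1/q}.
\end{equation}
\end{definition}

For $k\ge N$ we have $\hat\calS_k(\xi)=2^{k/r}(\sum_v\deg(v)^{1-p}|\xi(v)|^p)^{1/p}$. So \eqref{eq:closed} consists of $N$ terms and a geometric series. It is finite for $s>1-1/p$, the usual condition for Besov critics to be continuous.

The core of the paper is the existence of a good routing.

\begin{theorem}[Equivalence across scales]\label{thm:key}
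Let $\G$ be $K_h$-minor-free and $1\le p<\infty$. There are a multiscale routing and an integer $m\ge0$ with $2^m\le C\log h$ such that, for all $\xi\in\R^V$ and $j\ge0$,
\begin{equation}\label{eq:key}
\calS_j(\xi)\le3\sum_{k\ge j}2^{j-k}\,\hat\calS_k(\xi),
\qquad
\hat\calS_j(\xi)\le C\,\calS_{j+m}(\xi).
\end{equation}
Given $h$, the routing is constructed in $O(D\log D)$ rounds, where $D:=N(|V|+|E|)$. A round solves $N$ linear programs of size polynomial in $|V|$, and performs a number of arithmetic operations, powers included, that is polynomial in $D$.
\end{theorem}

See Appendix~\S\ref{app:key} for the proof.

Smoothing over metric balls of radius $2^{-k}$ would ignore bottlenecks, to which Sobolev norms are sensitive when $p>1$. We therefore smooth in auxiliary metrics, one for each scale, and choose them by multiplicative weights. Excluding a minor helps because this property survives every change of edge lengths.

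\paragraph{Preprocessing.} The routing depends only on $\G$ and $p$. Once the vectors $\Phi_k\delta_v$ are stored, the features of a measure $\mu$ cost $O(D\,|\mathrm{supp}(\mu)|)$ operations. Each pairwise distance then costs $O(D)$, for any $s$ and $q$. On a planar graph, $D=O(|V|\log(2+1/\min_e w_e))$.

\section{Properties of Regularized Besov IPM}\label{sec:prop}

From here on, the routing is that of Theorem~\ref{thm:key}.

\subsection{Metric and Its Relations}

\paragraph{Connection to the original Besov IPM.} The following is our main result.

\begin{theorem}[Relation with original Besov IPM]\label{thm:main}
Let $\G$ be a $K_h$-minor-free graph with arbitrary edge lengths, and let $1\le p<\infty$. For all $0<s<1$, $1\le q\le\infty$ and $\mu,\nu\in\calP(V)$,
\begin{equation}\label{eq:main}
\frac{1-s}{6}\,\calB^s_{p,q}(\mu,\nu)\ \le\ \hat\calB^s_{p,q}(\mu,\nu)\ \le\ C(\log h)^s\,\calB^s_{p,q}(\mu,\nu).
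\end{equation}
If $s>1-1/p$, then $\hat\calB^s_{p,q}$ is a metric on $\calP(V)$.
\end{theorem}

See Appendix~\S\ref{app:main} for the proof.

\paragraph{Measures beyond the nodes.} Since the constants do not depend on the size of the graph, we can pass to limits. This covers diffuse measures, for which $s\le1-1/p$ is also of interest. For an open set $\Omega\subset\R^2$, we read Definition~\ref{def:besov} with $W^{1,r}(\Omega)$, Lebesgue measure and the Euclidean gradient.

\begin{corollary}[General measures and planar domains]\label{cor:limit}
Let $1\le p<\infty$, and consider either
\begin{enumerate}
\item[(a)] all Borel probability measures on a $K_h$-minor-free graph, or
\item[(b)] all probability densities in $L^p(\Omega)$, where $\Omega\subset\R^2$ is any bounded connected open set, and $h=5$.
\end{enumerate}
There are linear maps $\Phi_k$ into an $L^p$ space such that, with $\hat\calS_k(\xi)=\|\Phi_k\xi\|_p$ in \eqref{eq:closed}, inequality \eqref{eq:main} holds for all $s,q$ after a change of the universal constants.
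\end{corollary}

See Appendix~\S\ref{app:limit} for the proof. Unlike Theorem~\ref{thm:key}, this is only an existence statement.

\subsection{Regularized Besov IPM Kernels}

\begin{proposition}[Negative definiteness]\label{prop:nd}
Let $1\le q\le p\le2$, $1-1/p<s<1$ and $0<\gamma\le q$. Then $(\hat\calB^s_{p,q})^\gamma$ is negative definite on $\calP(V)$. For every $t>0$, the kernel $\exp(-t(\hat\calB^s_{p,q})^\gamma)$ is positive definite and infinitely divisible.
\end{proposition}

See Appendix~\S\ref{app:nd} for the proof.

\paragraph{Optimality.} Let $\Gamma^s_{p,q}(\G)$ be the infimum of all $\Gamma$ for which some negative definite function $\calD$ on $\calP(V)\times\calP(V)$ satisfies
\[
\calB^s_{p,q}\le\calD\le\Gamma\,\calB^s_{p,q}.
\]
We do not require $\calD$ to be a metric or to come from linear features.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le p<2$ and $1-1/p<s<1$. There is $c=c(s,p)>0$ such that, for all large $h$, some $K_h$-minor-free graph $\G$ satisfies, for every $q$,
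\[
\Gamma^s_{p,q}(\G)\ \ge\
\begin{cases}
c\,(\log h)^s & \text{if } p=1,\\[2pt]
c\,(\log h/\log\log h)^{s(1/p-1/2)} & \text{if } 1<p<2.
\end{cases}
\]
\end{theorem}

See Appendix~\S\ref{app:lower} for the proof.

A minor-closed class either contains every graph or is $K_h$-minor-free for some $h$. Theorem~\ref{thm:main}, Proposition~\ref{prop:nd} and Theorem~\ref{thm:lower} therefore give a dichotomy.

\begin{corollary}[Characterization]\label{cor:dichotomy}
Let $1\le q\le p<2$ and $1-1/p<s<1$, and let $\mathcal C$ be a minor-closed class of graphs. Then $\Gamma^s_{p,q}$ is bounded over all connected graphs in $\mathcal C$ and all edge lengths if and only if $\mathcal C$ is not the class of all graphs.
\end{corollary}

The restriction $p<2$ is needed. For $p=2$ every $\calS_k$ is a Hilbert norm, so \eqref{eq:scales} is itself negative definite on every graph when $q\le2$.

\section{Related Works}\label{sec:related}

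\citet{uppal2019} analyze density estimation under Besov IPM through wavelets, and \citet{shirdhonkar2008} use wavelets to approximate optimal transport with cost $|x-y|^s$. On metric measure spaces, \citet{han2008} construct multiscale decompositions of Besov spaces under doubling assumptions. \citet{gogatishvili2010} relate Besov spaces to interpolation spaces when a Poincar\'e inequality also holds. The constants in these works depend on the regularity of the space.

For $p=q=1$, the Besov IPM is equivalent, with constants depending on $s$, to optimal transport with cost $\min(d_\G,1)^s$, where $d_\G$ is the graph metric. In this case a bound $O_s((\log h)^s)$ follows from standard random-tree arguments \citep{bartal1996,indyk2003,leeb2018}, and we do not claim it as new. For other $p$, one can apply the $\ell^p$ oblivious routing of \citet{englert2009} to each term of \eqref{eq:scales}, which gives a factor $O(\log|V|)$. To our knowledge, no size-independent bound was known for planar graphs when $p\notin\{1,2\}$. On weighted trees, the related problem of linear Sobolev extension, posed by \citet{fefferman2023}, was solved recently; see \citet{jiang2026}.

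Our construction draws on two lines of work. Padded decompositions of minor-free graphs originate with \citet{klein1993}, and we use the optimal ones of \citet{conroy2025}. Lemma~\ref{lem:smooth} is a form of the gentle partitions of unity of \citet{lee2005}. Turning bounds for all edge lengths into a bound on congestion is the idea of \citet{racke2008} and \citet{englert2009}, and we implement it with the packing scheme of \citet{garg2007}. What we add is to run this argument on all scales together, with auxiliary metrics that vary slowly from one scale to the next. Each block of features then involves only two adjacent scales, so the number of scales never enters the bound.

In the lower bounds, the case $p=1$ is the expander argument of \citet{linial1995}. The case $p>1$ realizes on a graph a norm related to the decompositions of \citet{kashin1977}, and uses the averaging method of \citet{aharoni1985}.

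\section{Conclusion}\label{sec:conclusion}

For fixed $0<s<1$, the Besov IPM has a closed form with constant distortion on every class of graphs that excludes a minor. For $q\le p<2$ and $s>1-1/p$, these are exactly the minor-closed classes on which it is uniformly equivalent to a negative definite distance. Several questions remain. For $1<p<2$, our bounds leave the exponent of $\log h$ between $s(1/p-1/2)$ and $s$, and we prove no lower bound for $p>2$. The preprocessing is polynomial but not nearly linear, and the features need not be sparse. Our universal constants are large and unoptimized, and we have not evaluated the method empirically.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof for Proposition~\ref{prop:scales}}\label{app:scales}

\begin{proof}
Let $(c_k)$ be a finitely supported nonnegative sequence. The supremum of $\sum_k\int f_k\,\dd\xi$ subject to $2^{ks}\|f_k\|_k\le c_k$ equals $\sum_kc_k2^{-ks}\calS_k(\xi)$. Taking the supremum over $\|c\|_{q'}\le1$ gives \eqref{eq:scales}.

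For the second claim, put $t=2^{-k}$ and let $\|f\|_{k,e}$ be the norm $\|f\|_k$ computed on the edge $e$ alone. We assume $r<\infty$; the case $r=\infty$ is the same with maxima.

\emph{Restriction.} Let $v$ be an endpoint of $e$, and let $A\subset e$ be the segment at $v$ of length $\delta=\min(w_e,t)$. Then $|f(v)|\le\delta^{-1}\int_A|f|+\int_A|f'|$. By H\"older's inequality,
\[
\delta|f(v)|^r\le2^{r-1}\|f\|_{k,e}^r,
\qquad
t^rw_e^{1-r}|\nabla f(e)|^r\le\|f\|_{k,e}^r .
\]
Summing over edges and endpoints, the restriction $g$ of $f$ to $V$ satisfies $|g|_k^r\le(2^r+1)\|f\|_k^r$. Hence $\calS_k(\xi)\le3|\xi|_k^*$.

\emph{Extension.} Given $g\in\R^V$, identify an edge $e$ from $u$ to $v$ with $[0,w_e]$. If $w_e\le t$, let $f$ interpolate linearly, so that
\[
\|f\|_{k,e}^r\le w_e(|g(u)|^r+|g(v)|^r)+t^rw_e^{1-r}|\nabla g(e)|^r .
\]
If $w_e>t$, let $f(x)=g(u)(1-x/t)_++g(v)(1-(w_e-x)/t)_+$, so that $\|f\|_{k,e}^r\le2^rt(|g(u)|^r+|g(v)|^r)$. Then $f$ extends $g$ and $\|f\|_k\le2|g|_k$. Hence $|\xi|_k^*\le2\calS_k(\xi)$.
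\end{proof}

\subsection{Proof for Theorem~\ref{thm:key}}\label{app:key}

Let $\beta\le C\log h$ be as in Theorem~\ref{thm:padded}, and let $\alpha=2^m$ be the power of two in $[8\beta,16\beta)$. The next lemma is the only place where the excluded minor is used.

\begin{lemma}[Smoothing at a variable radius]\label{lem:smooth}
Let $d$ be the shortest-path metric on $V$ for any positive edge lengths, and let $\eta:V\to(0,\infty)$. Put $R(v):=\min_{b\in V}(\eta(b)+d(b,v))$. There are measures $\sigma_v\in\calP(V)$ such that, for all $u,v,b\in V$,
\begin{align}
\sigma_v(b)>0\ &\Longrightarrow\ \eta(b)+d(b,v)\le5R(v),\label{eq:support}\\
\|\sigma_u-\sigma_v\|_1\ &\le\ \frac{6\alpha\,d(u,v)}{\max(R(u),R(v))}.\label{eq:tv}
\end{align}
\end{lemma}

\begin{proof}
Fix $j\in\mathbb Z$ and take the random partition of Theorem~\ref{thm:padded} with $\Delta=2^j$. For each cluster $A$, choose a node $c_A\in A$ and let $\phi_A(v)=\min(1,\beta\,d(v,V\setminus A)/\Delta)$, with $\phi_V=1$. Each $\phi_A$ is $(\beta/\Delta)$-Lipschitz and vanishes outside $A$. The measure $\tilde\pi_v=\E\sum_A\phi_A(v)\delta_{c_A}$ has mass at least $1/2$ and is supported within distance $\Delta$ of $v$. Also $\|\tilde\pi_u-\tilde\pi_v\|_1\le2\beta\,d(u,v)/\Delta$, because at most two clusters of each partition contribute. Normalizing multiplies this distance by at most $4$. We obtain $\pi_v^j\in\calP(V)$, supported within distance $2^j$ of $v$, with
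\[
\|\pi^j_u-\pi^j_v\|_1\le\alpha\,2^{-j}d(u,v).
\]

The function $R$ is positive and $1$-Lipschitz. Let $\tau(v)$ be a node that attains the minimum in $R(v)$. The numbers $\chi_j(v)=(1-|\log_2R(v)-j|)_+$ sum to one over $j$, and they vanish unless $R(v)/2<2^j<2R(v)$. Define
\[
\sigma_v:=\sum_j\chi_j(v)\,\tau_\#\pi_v^j .
\]
A node in the support of $\sigma_v$ has the form $b=\tau(c)$ with $d(c,v)\le2R(v)$. Hence $\eta(b)+d(b,v)\le R(c)+d(c,v)\le5R(v)$, which is \eqref{eq:support}.

For \eqref{eq:tv}, assume $R(u)\le R(v)$ and put $\epsilon=d(u,v)/R(v)$. Then
\[
\|\sigma_u-\sigma_v\|_1\le\sum_j|\chi_j(u)-\chi_j(v)|+\sum_j\chi_j(v)\|\pi_u^j-\pi_v^j\|_1 .
\]
The second sum is at most $2\alpha\epsilon$. If $\epsilon\le1/2$, the first sum is at most $2\log_2(R(v)/R(u))\le-2\log_2(1-\epsilon)\le4\epsilon$. Otherwise it is at most $2\le4\epsilon$. As $\alpha\ge1$, this proves \eqref{eq:tv}.
\end{proof}

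Let $I=\{0,\dots,N-1\}\times(V\cup E)$, so that $|I|=D$. To a multiscale routing we attach the block-diagonal $I\times I$ matrix $M=M_0\oplus\dots\oplus M_{N-1}$. The rows of $M_k$ are
\[
\omega_k(v)\,\Phi_k\delta_v\quad\text{for }v\in V,
\qquad
\alpha^{-1}\omega_k(e)\,\Phi_k(\delta_v-\delta_u)\quad\text{for $e$ from $u$ to $v$},
\]
except that the edge rows of $M_{N-1}$ are set to zero. The multiscale routings form a convex set, and $M$ depends linearly on the routing. We write $|M|$ for the entrywise absolute value and put $C_0=2430$.

\begin{lemma}[A routing for one test vector]\label{lem:oracle}
Let $x=(x_k)_{k<N}\in(0,\infty)^I$ satisfy $x_k/2\le x_{k+1}\le2x_k$ for $k<N-1$. There is a multiscale routing with $|M|x\le C_0x$ entrywise.
\end{lemma}

\begin{proof}
For $k<N$, put $\eta_k(v)=x_k(v)/\omega_k(v)$ and $\ell_k(e)=x_k(e)/\omega_k(e)$. Let $d_k$ be the metric given by the lengths $\ell_k$. Apply Lemma~\ref{lem:smooth} to $d_k$ and $\eta_k$, write $R_k$ for the radius function, and set $Q_k\delta_v=\sigma_v$. Let $Q_N$ be the identity. For $k<N-1$, the ratios $\eta_{k+1}/\eta_k$ and $\ell_{k+1}/\ell_k$ lie in $[1/2,4]$. Therefore so do $d_{k+1}/d_k$ and $R_{k+1}/R_k$.

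Fix $k<N$. For each pair $b,b'\in V$, let $\gamma(b,b')\in\R^E$ be the unit flow along one fixed $d_k$-shortest path from $b$ to $b'$. Let $\Pi_v=Q_k\delta_v\otimes Q_{k+1}\delta_v$, and define
\[
F_k\delta_v:=\sum_{b,b'}\Pi_v(b,b')\,\gamma(b,b').
\]
This flow moves $Q_k\delta_v$ to $Q_{k+1}\delta_v$, so we have a multiscale routing. Its features are
\[
\Phi_k\delta_v=\sum_{b,b'}\Pi_v(b,b')\,\zeta(b,b'),
\qquad
\zeta(b,b'):=\big(\delta_b/\omega_k,\ \gamma(b,b')/\omega_k\big),
\]
and the vectors $\zeta(b,b')$ do not depend on $v$.

Suppose that $\Pi_v(b,b')>0$. If $k=N-1$, then $b'=v$. Otherwise \eqref{eq:support} gives $d_k(v,b')\le2d_{k+1}(v,b')\le10R_{k+1}(v)\le40R_k(v)$. In both cases, applying \eqref{eq:support} to $b$,
\begin{equation}\label{eq:cost}
\langle|\zeta(b,b')|,x_k\rangle=\eta_k(b)+d_k(b,b')\le45R_k(v).
\end{equation}
Since $R_k\le\eta_k$, the entry of $|M_k|x_k$ at a node $v$ is at most $45\,\omega_k(v)\eta_k(v)=45\,x_k(v)$.

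Now let $k<N-1$, let $e$ join $u$ and $v$, and put $\bar R=\max(R_k(u),R_k(v))$. By \eqref{eq:tv} at scales $k$ and $k+1$,
\[
\|\Pi_u-\Pi_v\|_1\le\frac{6\alpha\,\ell_k(e)}{\bar R}+\frac{6\alpha\cdot4\ell_k(e)}{\bar R/2}=\frac{54\,\alpha\,\ell_k(e)}{\bar R}.
\]
Together with \eqref{eq:cost}, this bounds the entry of $|M_k|x_k$ at $e$ by
\[
\alpha^{-1}\omega_k(e)\,\|\Pi_u-\Pi_v\|_1\cdot45\bar R\le C_0\,\omega_k(e)\ell_k(e)=C_0\,x_k(e).\qedhere
\]
\end{proof}

\begin{lemma}[A routing for all vectors]\label{lem:mwu}
There is a multiscale routing with $\|Mz\|_r\le9C_0\|z\|_r$ for all $z\in\R^I$. It is a convex combination of $O(D\log D)$ routings from Lemma~\ref{lem:oracle}.
\end{lemma}

\begin{proof}
If $r=\infty$, apply Lemma~\ref{lem:oracle} with $x\equiv1$. Assume now $r<\infty$.

Given $y\in(0,\infty)^I$, define $x_k=\sum_{l=0}^{N-1}2^{-|k-l|}y_l^{1/r}$, with entrywise powers. This vector satisfies the hypothesis of Lemma~\ref{lem:oracle}. Also $x^r\ge y$, and $\|x\|_r^r\le3^r\sum_{j\in I}y_j$ by Young's inequality. Let $M$ be the matrix that the lemma provides, and define the loads
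\[
L_j:=3^{-r}C_0^{-1}\,x_j^{1-r}\sum_{i\in I}|M_{ij}|\,x_i^{r-1},\qquad j\in I .
\]
H\"older's inequality gives $|(Mz)_i|^r\le(C_0x_i)^{r-1}\sum_j|M_{ij}|x_j^{1-r}|z_j|^r$. Summing over $i$,
\begin{equation}\label{eq:schur}
\|Mz\|_r^r\le(3C_0)^r\sum_jL_j|z_j|^r\qquad\text{for all }z.
\end{equation}
The loads are small on average:
\begin{equation}\label{eq:load}
\sum_jy_jL_j\le\sum_jx_j^rL_j=3^{-r}C_0^{-1}\sum_ix_i^{r-1}(|M|x)_i\le3^{-r}\|x\|_r^r\le\sum_jy_j .
\end{equation}

Start from $y\equiv1$. In round $n$, compute a routing and its loads $L^{(n)}$ from the current $y$. Put $\theta_n=1/\max(1,\|L^{(n)}\|_\infty)$, and multiply each $y_j$ by $1+\theta_nL_j^{(n)}$. Stop as soon as $\Theta:=\sum_n\theta_n\ge\ln D$.

By \eqref{eq:load}, round $n$ multiplies $\sum_jy_j$ by at most $e^{\theta_n}$. At the end, $\sum_jy_j\le De^\Theta\le e^{2\Theta}$. Since $1+u\ge2^u$ on $[0,1]$, it follows that
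\[
\sum_n\theta_nL_j^{(n)}\le\log_2y_j\le3\Theta\qquad\text{for every }j.
\]
Average the routings with weights $\theta_n/\Theta$. By convexity and \eqref{eq:schur}, the matrix of the average satisfies $\|Mz\|_r^r\le3(3C_0)^r\|z\|_r^r$.

Finally, in each round either $\theta_n=1$ or $\theta_nL_j^{(n)}=1$ for some $j$. So there are at most $\Theta(1+3D)$ rounds, and $\Theta\le1+\ln D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
The first inequality holds for every routing. For $g\in\R^V$, telescoping gives
\[
\langle g,\xi\rangle=\langle g,Q_j\xi\rangle+\langle\nabla g,F_j\xi\rangle+\sum_{k>j}\langle\nabla g,F_k\xi\rangle .
\]
By H\"older's inequality, the first two terms add up to at most $|g|_j\hat\calS_j(\xi)$. Since $\omega_k(e)=2^{j-k}\omega_j(e)$, the term of index $k>j$ is at most $2^{j-k}|g|_j\hat\calS_k(\xi)$. Hence $|\xi|_j^*\le\sum_{k\ge j}2^{j-k}\hat\calS_k(\xi)$, and Proposition~\ref{prop:scales} applies.

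For the second inequality, take the routing of Lemma~\ref{lem:mwu}. Given $z\in\R^{V\cup E}$ with $\|z\|_r\le1$, put $g(v)=\langle z,\Phi_j\delta_v\rangle$, so that $\langle z,\Phi_j\xi\rangle=\langle g,\xi\rangle$. We claim that $|g|_{j+m}\le27C_0$.

If $j<N-1$, then $M_jz=(\omega_jg,\ 2^{-m}\omega_j\nabla g)$. We have $\omega_{j+m}\le\omega_j$ on nodes and $\omega_{j+m}=2^{-m}\omega_j$ on edges. So $|g|_{j+m}\le\|M_jz\|_r\le9C_0$.

If $j\ge N-1$, then $\|\omega_jg\|_{\ell^r(V)}\le9C_0$. This follows from Lemma~\ref{lem:mwu} for $j=N-1$, and from $\omega_jg=z|_V$ for $j\ge N$. Moreover $2^{-j}\le\min_ew_e$, so $a_j(v)=2^{-j}\deg(v)$ and $\omega_j(e)\le2^{-j/r}$. Consequently
\begin{equation}\label{eq:fine}
\|\omega_j\nabla g\|_{\ell^r(E)}\le2\|\omega_jg\|_{\ell^r(V)}\qquad(j\ge N-1),
\end{equation}
and $|g|_{j+m}\le|g|_j\le27C_0$. This proves the claim.

Taking the supremum over $z$ gives $\hat\calS_j(\xi)\le27C_0|\xi|^*_{j+m}\le54C_0\,\calS_{j+m}(\xi)$.

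As for the cost, conditions \eqref{eq:support} and \eqref{eq:tv} define a feasible linear program in $(\sigma_v)_{v\in V}$, of size polynomial in $|V|$. A round solves one such program for each $k<N$. Its remaining work consists of shortest-path computations and the explicit sums above.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\xi=\mu-\nu$. The first inequality in \eqref{eq:key} can be written as
\[
2^{-js}\calS_j(\xi)\le3\sum_{k\ge j}2^{-(k-j)(1-s)}\,2^{-ks}\hat\calS_k(\xi).
\]
Since $\sum_{i\ge0}2^{-i(1-s)}\le2/(1-s)$, Young's inequality and \eqref{eq:scales} give the left side of \eqref{eq:main}. The second inequality in \eqref{eq:key} gives
\[
2^{-js}\hat\calS_j(\xi)\le C\,2^{ms}\,2^{-(j+m)s}\calS_{j+m}(\xi),
\]
and taking $\ell^q$ norms yields the right side.

For $s>1-1/p$, expression \eqref{eq:closed} is a finite seminorm of $\mu-\nu$. It is a norm because $Q_N$ is the identity.
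\end{proof}

\subsection{Proof for Corollary~\ref{cor:limit}}\label{app:limit}

\begin{proof}
In each case, we find $K_h$-minor-free graphs $\G_n$ and linear maps $\xi\mapsto\xi_n$ into measures on their nodes with the following two properties. First, for each $k$, all limit points of $\calS_k^{\G_n}(\xi_n)$ lie between $\calS_k(\xi)/C$ and $C\calS_k(\xi)$. Second, $\calS_k^{\G_n}(\xi_n)\le C_\xi2^{k/r}$, where $C_\xi$ is independent of $n$ and $k$.

This suffices. Apply Theorem~\ref{thm:key} to each $\G_n$, and let $\Phi_k\xi$ be the class of $(\Phi_k^{\G_n}\xi_n)_n$ in the ultraproduct along a free ultrafilter. The ultraproduct is an $L^p$ space \citep{heinrich1980}. By the second property and $r>1$, the series in \eqref{eq:key} converges uniformly in $n$. So \eqref{eq:key} passes to the limit up to universal constants, and the argument of \S\ref{app:main} applies.

(a) Let $\G_n$ be obtained by dividing each edge into $2^n$ equal parts, which creates no $K_h$ minor and changes no function space. Let $\xi_n$ be the image of $\xi$ under a nearest-node map. The unit ball of $\|\cdot\|_k$ is equicontinuous, so $\calS_k(\xi_n)\to\calS_k(\xi)$. The restriction estimate of \S\ref{app:scales}, applied at an arbitrary point, gives $\|f\|_\infty\le C_\G2^{k/r}\|f\|_k$. This yields the second property.

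(b) Let $\delta=2^{-n}$, with $n$ large. Take one node $v$ for each closed dyadic square $A_v\subset\Omega$ of side $\delta$, and join squares with a common side by an edge of length $\delta$. Let $\G_n$ be the component that covers a fixed point of $\Omega$. This graph is planar, and its squares eventually cover each compact subset of $\Omega$. Put $\xi_n(v)=\delta^{-1/r}\xi(A_v)$, and write $\tilde g$ for the function equal to $g(v)$ on $A_v$ and to zero elsewhere. Then
\[
|\xi_n|_k^*=\sup\Big\{\int\tilde g\,\dd\xi:\ \delta^{1/r}|g|_k\le1\Big\}.
\]
Once $\delta\le2^{-k}$, we have
\[
\delta\,|g|_k^r=\sum_v\deg(v)\,\delta^2|g(v)|^r+2^{-kr}\sum_e\delta^2\,|\nabla g(e)/\delta|^r .
\]

Given $f\in W^{1,r}(\Omega)$, let $g(v)$ be its average over $A_v$. For an edge $e$ joining $u$ and $v$, we have $|\nabla g(e)|\le\delta^{-1}\int_{A_u\cup A_v}|\nabla f|$. Hence $\delta^{1/r}|g|_k\le4\|f\|_k$. Also $\tilde g\to f$ weak-$*$ in $L^r$. So $\liminf_n|\xi_n|_k^*\ge\calS_k(\xi)/4$.

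Conversely, let $\delta^{1/r}|g_n|_k\le1$. The functions $\tilde g_n$ and their difference quotients along the edges are bounded in $L^r$. Every weak-$*$ limit point $f$ of $(\tilde g_n)$ therefore lies in $W^{1,r}(\Omega)$, and $\|f\|_k\le2$ by lower semicontinuity. So $\limsup_n|\xi_n|_k^*\le2\calS_k(\xi)$.

Finally, $a_k(v)\ge\delta2^{-k}$ and H\"older's inequality give $|\xi_n|_k^*\le\|\xi_n/\omega_k\|_p\le2^{k/r}\|\xi\|_{L^p}$. Both properties now follow from Proposition~\ref{prop:scales}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:nd}}\label{app:nd}

\begin{proof}
We use the facts in \S\ref{app:kernels}. The function $|a-b|^p$ is negative definite on $\R$, hence so is $\|\Phi_k\mu-\Phi_k\nu\|_p^p$ on $\calP(V)$. Raising to the power $q/p\le1$ and summing over $k$ shows that $(\hat\calB^s_{p,q})^q$ is negative definite. So is its power $\gamma/q\le1$. The exponential kernel is then positive definite for every $t>0$. Its $n$-th root is the kernel with parameter $t/n$, so it is infinitely divisible.
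\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

In the proof of the theorem, $c$ and $C$ may depend on $s$ and $p$. We write $\calB(\xi)$ for the right side of \eqref{eq:scales} with $\xi$ in place of $\mu-\nu$.

\begin{proof}[Proof for $p=1$]
Take a $3$-regular expander with $n\in[h/2,h)$ nodes, and give each edge the length $1/n$. It has no $K_h$ minor, and its diameter is at most $1$. We have $\calS_k(\delta_u-\delta_v)=\min(2,2^kd_\G(u,v))$. By \eqref{eq:scales},
\[
d_\G(u,v)^s\le\calB(\delta_u-\delta_v)\le C\,d_\G(u,v)^s .
\]
Let $\calD$ be negative definite with $\calB^s_{1,q}\le\calD\le\Gamma\calB^s_{1,q}$. Then $\calD(\delta_u,\delta_v)=\|x_u-x_v\|^2$ for some points $x_v$ of a Hilbert space. The average of this quantity over edges is at most $C\Gamma n^{-s}$. Its average over all pairs is at least $c(\log n)^sn^{-s}$, since half of the pairs are at least $c\log n$ edges apart. The expander inequality of \S\ref{app:tools} gives $\Gamma\ge c(\log n)^s$.
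\end{proof}

For $p>1$ we need an inequality of a different kind. It says that a negative definite function cannot be much smaller on a certain short list of sign vectors than on a typical one.

\begin{lemma}\label{lem:signs}
For each $n$ there are $\varepsilon_1,\dots,\varepsilon_J\in\{\pm1\}^n$, with $J\le Cn$ for a universal $C$, that have the following property. If $\|\cdot\|$ is a seminorm on $\R^n$ and $\calD$ is negative definite on $\R^n$ with $\|y-y'\|\le\calD(y,y')\le\Gamma\|y-y'\|$, then
\[
\E\|y\|\le112\,\Gamma\max_i\|\varepsilon_i\|,
\]
where $y$ is uniform on $\{\pm1\}^n$.
\end{lemma}

\begin{proof}
Let $\phi\in\R^n\setminus\{0\}$, with Euclidean norm $|\phi|$. Since $\E\langle\phi,y\rangle^4\le3|\phi|^4$, the Paley--Zygmund inequality gives $\Pr(|\langle\phi,y\rangle|\ge|\phi|/2)\ge3/16$. This event is a disjoint union of two half-spaces. By uniform convergence (\S\ref{app:tools}), there are $J\le Cn$ sign vectors such that, for every $\phi$, at least $J/8$ of them satisfy $|\langle\phi,\varepsilon_i\rangle|\ge|\phi|/2$.

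We have $\int_0^1(1-\cos(tu))\,\dd t\ge\min(1,u^2)/7$ for all real $u$. Hence, for every $\phi$,
\begin{equation}\label{eq:cos}
\E\,(1-\cos\langle\phi,y\rangle)\le2\min\Big(1,\frac{|\phi|^2}4\Big)\le\frac{112}J\sum_i\int_0^1\big(1-\cos\langle\phi,t\varepsilon_i\rangle\big)\,\dd t .
\end{equation}

Let $\psi(y)$ be the value of a translation-invariant mean on the bounded function $z\mapsto\calD(z+y,z)$. Then $\|y\|\le\psi(y)\le\Gamma\|y\|$. Also $\psi(y-y')$ is the mean of $\calD(z+y,z+y')$, so it is negative definite. For $\epsilon>0$, the function $e^{-\epsilon\psi}$ is positive definite and continuous at the origin. By Bochner's theorem, $1-e^{-\epsilon\psi(y)}$ is an average of the functions $1-\cos\langle\phi,y\rangle$. Average \eqref{eq:cos} accordingly, divide by $\epsilon$, and let $\epsilon\to0$. We get
\[
\E\,\psi(y)\le\frac{112}J\sum_i\int_0^1\psi(t\varepsilon_i)\,\dd t\le112\,\Gamma\max_i\|\varepsilon_i\|.\qedhere
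\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $1<p<2$]
Here $2<r<\infty$ and $1/r<s<1$. Let $n$ be the largest integer with $(2n+1)^n<h$, so that $n\ge c\log h/\log\log h$. Put $T=n^{1/2-1/r}=n^{1/p-1/2}$. We construct a graph with $\Gamma^s_{p,q}(\G)\ge cT^s$.

\textbf{(i) The graph.} Let $U=\{-n,\dots,n\}^n$. Define $\rho:\R^n\to U$ by letting $\rho(x)_j$ be $\lfloor nx_j\rfloor$ clipped to $[-n,n]$. Let $Z$ be a standard Gaussian vector in $\R^n$, and let $\varepsilon_i$ be as in Lemma~\ref{lem:signs}. For $u\ne v$ in $U$, put
\[
P_v=\Pr(\rho(Z)=v),\qquad
\kappa_{uv}=\sum_{i=1}^J\Pr\big(\{\rho(Z),\rho(Z+\varepsilon_i/n)\}=\{u,v\}\big).
\]
Let $\Lambda$ be large. Whenever $\kappa_{uv}>0$, join $u$ and $v$ by an edge whose length $w$ satisfies $w^{1-r}=\Lambda(T\sqrt n)^r\kappa_{uv}$. This graph is connected, since repeated steps along $\varepsilon_1$ lead every node to the corner $n\varepsilon_1$. Attach to each $v\in U$ exactly $\lceil\Lambda TP_v\rceil$ pendant edges of length $1/T$. Fix $\Lambda$ so large that the edges at each $v\in U$ have total length at most $2\Lambda P_v$. The resulting graph $\G$ has no $K_h$ minor, because $|U|<h$ and all other nodes are leaves.

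For $g\in\R^V$, write $\tilde g=g(\rho(Z))$ and $\Delta_ig=g(\rho(Z+\varepsilon_i/n))-g(\rho(Z))$, and let $\|\cdot\|_r$ be the $L^r$ norm of a random variable. With $t=2^{-k}$, we have $a_k(v)\ge\Lambda P_v\min(1,Tt)$ for $v\in U$. Therefore
\begin{equation}\label{eq:model}
\Lambda^{-1}|g|_k^r\ \ge\ \min(1,Tt)\,\|\tilde g\|_r^r+(Tt\sqrt n)^r\sum_i\|\Delta_ig\|_r^r .
\end{equation}
If $g$ takes at each leaf the value of the adjacent node, then also
\begin{equation}\label{eq:model2}
\Lambda^{-1}|g|_0^r\ \le\ 4\|\tilde g\|_r^r+(T\sqrt n)^r\sum_i\|\Delta_ig\|_r^r .
\end{equation}
For $y\in\R^n$, define a signed measure $\xi_y$ on $U$ by $\langle g,\xi_y\rangle=\E[\tilde g\,\langle y,Z\rangle]$. It is linear in $y$ and has total mass zero.

\textbf{(ii) The vectors $\varepsilon_i$ are short.} Fix $i$. Let $X=\langle\varepsilon_i,Z\rangle/\sqrt n$, a standard Gaussian variable, and let $\sigma=n^{-1/2}$. Shifting the Gaussian density gives $\E\,\Delta_ig=\E[\tilde g\,(e^{\sigma X-\sigma^2/2}-1)]$. Moreover
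\[
\|e^{\sigma X-\sigma^2/2}-1-\sigma X\|_2^2=e^{\sigma^2}-1-\sigma^2\le\sigma^4 .
\]
As $r\ge2$, the Cauchy--Schwarz inequality yields
\[
\frac{|\langle g,\xi_{\varepsilon_i}\rangle|}{\sqrt n}=|\E\,\tilde gX|
\le\min\Big(\|\tilde g\|_r,\ \sqrt n\,\|\Delta_ig\|_r+\frac{\|\tilde g\|_r}{\sqrt n}\Big).
\]
We combine this with \eqref{eq:model} and $Tt\le\sqrt n$ to get
\[
|\xi_{\varepsilon_i}|_k^*\le\Lambda^{-1/r}\sqrt n\cdot
\begin{cases}2(Tt)^{-1}&\text{if }Tt\ge1,\\ (Tt)^{-1/r}&\text{if }Tt<1.\end{cases}
\]
Multiply by $t^s$ and sum over $t=2^{-k}$. Since $1/r<s<1$, both geometric series are dominated by their terms near $t=1/T$. By Proposition~\ref{prop:scales},
\begin{equation}\label{eq:short}
\calB(\xi_{\varepsilon_i})\le C\Lambda^{-1/r}\sqrt n\,T^{-s}.
\end{equation}

\textbf{(iii) A typical sign vector is long.} For $y\in\{\pm1\}^n$, let $g_y(v)=\langle y,v\rangle/n$ on $U$, and give each leaf the value of the adjacent node. The product $\rho(Z)_1Z_1$ is nonnegative, and it is at least $n$ when $|Z_1|\ge1$. By independence of the coordinates,
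\[
\langle g_y,\xi_y\rangle=\E[\rho(Z)_1Z_1]\ge n\Pr(|Z_1|\ge1)\ge n/4 .
\]
The coordinates of $\rho(Z)$ are at most $n$ in absolute value, and those of $\rho(Z+\varepsilon_i/n)-\rho(Z)$ are at most $1$. For uniform $y$, Khintchine's inequality gives $\E_y\|\tilde g_y\|_r^r\le Cn^{r/2}$ and $\E_y\|\Delta_ig_y\|_r^r\le Cn^{-r/2}$. Since $T^rJ\le Cn^{r/2}$, inequality \eqref{eq:model2} gives $\E_y|g_y|_0\le C\Lambda^{1/r}\sqrt n$. By Jensen's inequality,
\begin{equation}\label{eq:long}
\E_y\,\calB(\xi_y)\ge\tfrac12\,\E_y|\xi_y|_0^*\ge\frac n{8\,\E_y|g_y|_0}\ge c\,\Lambda^{-1/r}\sqrt n .
\end{equation}

\textbf{(iv) Conclusion.} Let $\calD$ be negative definite with $\calB^s_{p,q}\le\calD\le\Gamma\calB^s_{p,q}$, and let $\mu_0$ be the uniform measure on $V$. For each $y\in\R^n$, we have $\mu_0+\xi_y/l\in\calP(V)$ for all large integers $l$. The limit of
\[
l\,\calD(\mu_0+\xi_y/l,\ \mu_0+\xi_{y'}/l)
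\]
along a free ultrafilter satisfies the hypotheses of Lemma~\ref{lem:signs} for the seminorm $\|y\|=\calB(\xi_y)$. That lemma, \eqref{eq:short} and \eqref{eq:long} give $\Gamma\ge cT^s$.
\end{proof}

\section{Reviews}\label{app:reviews}

\subsection{A Review on Padded Decompositions}

\begin{theorem}[\citealp{conroy2025}]\label{thm:padded}
For each $h\ge3$ there is $1\le\beta\le C\log h$ with the following property. Let $d$ be the shortest-path metric of a $K_h$-minor-free graph with positive edge lengths, and let $\Delta>0$. There is a random partition of the nodes into clusters of $d$-diameter at most $\Delta$ such that each ball of radius $\Delta/\beta$ lies in a single cluster with probability at least $1/2$.
\end{theorem}

\subsection{A Review on Kernels}\label{app:kernels}

A symmetric function $\calD$ is \emph{negative definite} if $\sum_{i,j}c_ic_j\calD(x_i,x_j)\le0$ whenever $\sum_ic_i=0$. Sums and pointwise limits preserve this property. Let $\calD$ be negative definite and zero on the diagonal. Then $\calD^\gamma$ is negative definite for $0<\gamma\le1$, the kernel $e^{-t\calD}$ is positive definite for $t>0$, and $\calD(x,x')=\|\Psi(x)-\Psi(x')\|^2$ for some map $\Psi$ into a Hilbert space \citep[Chapter~3]{berg1984}.

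\subsection{A Review on Expanders and Uniform Convergence}\label{app:tools}

For every large even $n$, there is a connected $3$-regular graph on $n$ nodes with the following property. For any points $(x_v)$ of a Hilbert space, the average of $\|x_u-x_v\|^2$ over all pairs is at most $C$ times its average over edges \citep{hoory2006}.

For every probability measure on $\R^n$, there is a list of at most $Cn$ points of its support whose empirical measure approximates the measure of every half-space within $1/32$ \citep{vapnik1971}.

\section{Further Results and Discussions}\label{app:further}

\paragraph{About the factor $1/(1-s)$.} For $p=q=1$, this factor is unavoidable for any formula that is an $\ell^1$ distance between features, even on planar graphs. Take the $n\times n$ grid with edge length $n^{-2}$, where $n\ge4$, and put $s=1-1/\log_2n$. Let $\calW_1$ be the $1$-Wasserstein distance on the grid. Then $\calS_k=2^k\calW_1$ when $2^k\le n$, and $\calS_k\le\min(2^k,2n^2)\calW_1$ for all $k$. By \eqref{eq:scales}, $\calB^s_{1,1}$ is within universal constants of $(\log n)\calW_1$. Embedding $\calW_1$ on this grid into $L^1$ requires distortion $\Omega(\log n)$ \citep{gartland2026}, which is $\Omega(1/(1-s))$.

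\paragraph{About other weights.} Section~\ref{app:key} uses only three facts about the weights: $\omega_{k+1}\le\omega_k\le2\omega_{k+1}$, the identity $\omega_k(e)=2^{-k}\omega_0(e)$, and inequality \eqref{eq:fine}. For $N$ large enough, they also hold when $\omega_0$ is any positive function on $V\cup E$ and $\omega_k(v)=\omega_0(v)$ for all $k$. With $|\cdot|_k^*$ in place of $\calS_k$, inequality \eqref{eq:main} therefore holds for the purely discrete Besov IPM built on arbitrary node masses and edge conductances. That distance is finite for every $0<s<1$.

\end{document}
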